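# Efficient Collaborative PAC Learning via Relative Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** In collaborative PAC learning, $n$ users pool their samples so that each obtains an accurate classifier. Suppose their data are labeled by $k$ unknown functions from a class of VC dimension $d$. About $kd\log n+n\log n$ samples then suffice, but partitioning the users by labeling function is NP-hard. For 2-refutable classes, the efficient learner of Deng and Qiao (2024) pays a factor polynomial in $n$ when $k\ge3$. They asked whether this factor can be made polylogarithmic, even for $k=3$ and the class of all functions on $d$ points. We show that it can, for every 2-refutable class, by replacing the partition with groups that depend on the instance being classified. For every fixed $k$, our efficient learner uses $O((d\log n+n\log(n/\delta))/\epsilon)$ samples, which meets their information-theoretic bound. A second learner tolerates label noise and uses $\widetilde O(k(d+n)/\epsilon)$ samples for every $k$. This is optimal up to logarithms when $d\ge n$.

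## 1 Introduction

Collaborative PAC learning (Blum et al., 2017) measures how much data a population saves by learning together. If $n$ users have different distributions but share one labeling function, serving all of them costs about $\log n$ times as much as serving one. This factor is called the *overhead*.

Real populations contain several types of users. Deng and Qiao (2024) therefore allow $k$ labeling functions, with the type of each user unknown. They prove that overhead $O(k\log n)$ is possible. Their learner searches over partitions of the users, and they show that this search is NP-hard for $k\ge3$.

To obtain efficiency, they turn to *2-refutable* classes, in which every inconsistent dataset contains an inconsistent pair. Partitioning then becomes graph coloring, and approximate coloring gives overhead about $n^{0.2}$ for $k=3$ and $n^{1-3/(k+1)}$ in general. They leave open whether an efficient learner can reach polylogarithmic overhead, or their information-theoretic bound, even for the simplest such class.

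Work on recommendation suggests another route. Ban et al. (2022) keep no fixed partition of the users. For each item, individual user-learners determine a *relative group* of users who agree on that item, and a shared meta-learner serves the group.

In this paper, we use that idea to avoid coloring. Our contributions are as follows.

1. **Problem.** We answer the question of Deng and Qiao for all 2-refutable classes, including those with infinite domain and infinite Littlestone dimension.
2. **Algorithm.** Our learners form groups instance by instance and never assign a type to a user. They call the empirical risk minimization (ERM) oracle only on datasets of at most two examples.
3. **Theoretical analysis.** Without noise, the overhead is $O(k^2\log n)$. For fixed $k$, the whole sample bound meets the information-theoretic bound of Deng and Qiao.
4. **Noise tolerance.** With noise, the overhead is $k$ up to logarithms. The main step shows that any $m$ instances can be ordered so that each function in the class has $O(d\log m)$ constant runs in expectation.

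Section 2 reviews earlier work and Section 3 defines the problem. Section 4 gives the algorithms, Section 5 the guarantees, and Section 6 the main lemmas, which are proved in the appendices.

## 2 Related Work

**Collaborative learning.** Blum et al. (2017) introduced the model and the test-and-retire loop that we use in Algorithm 1. Chen et al. (2018) and Nguyen and Zakynthinou (2018) improved the bounds for one labeling function. Crammer and Mansour (2012) studied tasks that share $k$ hypotheses. The closest work is Deng and Qiao (2024), from which we take the problem, 2-refutability and the use of a conflict graph. They also give an efficient learner when all users have the same marginal distribution. We make no assumption on the marginals.

**Item-dependent groups.** Li et al. (2016) and Gentile et al. (2017) cluster users separately for each item in linear bandits. Ban et al. (2022) treat nonlinear rewards with user-learners and a meta-learner. We borrow this design and use none of their regret analysis.

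**Online matrix prediction.** Goldman et al. (1993) studied predicting a binary matrix with $k$ distinct rows. For an $n\times d$ matrix, Herbster et al. (2016) make $O(k(n+d)\log(n+d))$ mistakes efficiently. Inserted into the loop of Blum et al., their result already gives overhead $O(k\log(n+d)\log n)$ for the class of all functions on $d$ points. We claim no novelty for that consequence. It misses the information-theoretic bound by a logarithm, and it does not extend to general 2-refutable classes, since even thresholds have no finite mistake bound. Our matrix update and its analysis are variants of those of Warmuth (2007), Hazan et al. (2012) and Herbster et al. (2016).

**Other tools.** Our user-learner is the closure algorithm (Helmbold et al., 1990), for an order that Ben-David (2015) used on classes of VC dimension one. We also use vector coloring (Karger et al., 1998), random hyperplanes (Goemans and Williamson, 1995) and a leave-one-out argument (Haussler et al., 1994). Orders with few crossings originate with Chazelle and Welzl (1989), and Har-Peled (2009) computes them by linear programming. For general VC classes, the number of crossings can be polynomial in $m$.

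## 3 Collaborative Learning with $k$ Labeling Functions

Let $\mathcal F\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $d\ge1$. Each user $u\in[n]$ has a distribution $\mathcal D_u$ on $\mathcal X\times\{0,1\}$, and
$$\mathrm{err}_u(h)=\Pr_{(x,y)\sim\mathcal D_u}[h(x)\ne y].$$
The learner adaptively draws examples from users of its choice and returns $h_1,\dots,h_n$. It is *$(\epsilon,\delta)$-PAC* if, with probability at least $1-\delta$, $\mathrm{err}_u(h_u)\le\epsilon$ for every $u$. Its sample complexity is the expected total number of examples. Throughout, $2\le k\le n$ and $\epsilon,\delta\in(0,1)$, and the learner knows the numerical parameters.

**Definition 3.1 (Realizability).** The users are *$(k,\epsilon)$-realizable* by a class $\mathcal G$ if there are $g_1,\dots,g_k\in\mathcal G$ and a type map $z:[n]\to[k]$ with $\mathrm{err}_u(g_{z(u)})\le\epsilon$ for all $u$.

**Definition 3.2 (2-refutability).** $\mathcal F$ is *2-refutable* if every finite dataset that no member of $\mathcal F$ fits has a subset of at most two examples that no member fits.

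Examples include all functions on $d$ points, thresholds, and the monotone functions on any partially ordered set of width $d$.

We write $\mathcal F^{[c]}$ for the class of functions $x\mapsto G(f_1(x),\dots,f_c(x))$, where $f_1,\dots,f_c\in\mathcal F$ and $G$ is any Boolean function. It contains $\mathcal F$ and need not be 2-refutable. For thresholds, it contains the unions of $\lfloor c/2\rfloor$ half-open intervals.

**Efficiency.** A learner is *efficient* if its expected running time, with ERM calls for $\mathcal F$ at unit cost, is polynomial in $n,d,c,1/\epsilon$ and $\log(1/\delta)$. Its predictors must be computable with the same resources. As in Daskalakis and Golowich (2024), they may call the oracle. We treat arithmetic and the sampling of uniform and Gaussian variables as exact.

**Notation.** Fix any $f_0\in\mathcal F$, obtained from one oracle call. A function $f$ *deviates* at $x$ if $f(x)\ne f_0(x)$. An example $(x,y)$ is *deviating* if $y\neq f_0(x)$, and *conforming* otherwise. Define the preorder
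$$x\preceq x'\iff\text{every }f\in\mathcal F\text{ that deviates at }x\text{ also deviates at }x'.$$
One ERM call on $\{(x,1-f_0(x)),(x',f_0(x'))\}$ decides this relation.

Given $x_1,\dots,x_m$, write $t\prec s$ if $x_t\preceq x_s$ and either $x_s\not\preceq x_t$ or $t<s$. This is a strict partial order on $[m]$. A set $U$ is an *up-set* if $t\in U$ and $t\prec s$ imply $s\in U$.

For $A\subseteq[n]$, an *example from $A$* is a triple $(u,x,y)$ with $u$ uniform on $A$ and $(x,y)\sim\mathcal D_u$. We put $\mathrm{err}_A(h)=|A|^{-1}\sum_{u\in A}\mathrm{err}_u(h_u)$.

## 4 Proposed Algorithms

The design has to meet four challenges.

- **C1.** Given an instance, which users can vouch for its label?
- **C2.** How can a user decide whom to trust without a partition into types?
- **C3.** How can users share data when noise may put every pair in conflict?
- **C4.** How does a guarantee on average become a guarantee for each user?

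**Group inference (to C1).** Given a training sample, the learner of user $v$ claims $x$ if $v$ has a deviating example $(x',y')$ with $x'\preceq x$. The *relative group* of $x$ is
$$\mathcal N(x)=\{v: v\text{ claims }x\}.$$
Without noise, the labeling functions of all members of $\mathcal N(x)$ deviate at $x$. The members therefore agree on $x$, although they may have different types.

**Meta learning (to C2).** The *conflict graph* joins $u$ and $v$ when $u$ has a conforming example $(x,y)$ with $v\in\mathcal N(x)$. The meta-learner gives each user a code $\chi_u\in\{\pm1\}^b$, where $b=\lceil36k^2\ln n\rceil$. Users $u$ and $v$ *trust* each other if
$$\langle\chi_u,\chi_v\rangle>-\frac b{4k}.$$
In particular, each user trusts itself. The codes are *valid* if no two users in conflict trust each other. A user follows the relative group of $x$ whenever it trusts a member of that group (Algorithm 2). Trust need not be transitive, and this freedom is what makes it easy to compute.

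**Noisy labels (to C3).** With noise, a single example certifies nothing. We instead order the instances, without looking at labels, so that every labeling function has few constant runs. Each dyadic interval of the order then plays the role of an item. A matrix meta-learner predicts which users take which label on it (Algorithm 3).

**Retiring users (to C4).** We test each predictor, retire the users who pass, and repeat on the rest.

> **Algorithm 1: Main loop** (tolerance $\rho$, subroutine Learn)
>
> Set $A=[n]$. For $r=1,2,\dots$, while $A\ne\emptyset$:
> 1. Compute $(h_u)_{u\in A}=\text{Learn}(A)$.
> 2. Test each $h_u$ on $N_r=\lceil18\rho^{-1}\ln(4nr^2/\delta)\rceil$ fresh examples of $u$.
> 3. If its empirical error is at most $7\rho$, output $h_u$ and remove $u$ from $A$.

> **Algorithm 2: Learn-Exact**$(A,m)$
>
> 1. Draw a $\mathrm{Binomial}(m,1/2)$ number of examples from $A$.
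> 2. Build the conflict graph and compute valid codes (Lemma 6.2).
> 3. Let $h_u(x)=1-f_0(x)$ if $u$ trusts a member of $\mathcal N(x)$, and $h_u(x)=f_0(x)$ otherwise.

For Algorithm 3, let $L=\lceil\log_2m\rceil+1$, and let $\mathcal I$ be the set of dyadic intervals of $[2^{L-1}]$. Each position lies in exactly $L$ of them, and $|\mathcal I|<4m$. Vectors are indexed by the disjoint union of $A$ and $\mathcal I$, with standard basis vectors $e_u$ and $e_I$.

> **Algorithm 3: Learn-Noisy**$(A,m)$
>
> A *pass* over $(u_s,x_s,y_s)_{s\le m}$ has three steps.
> 1. From $x_1,\dots,x_m$, compute the random order of Lemma 6.4. Let $\pi(s)$ be the position of $s$ in it.
> 2. Set $\Theta=0$, $\eta=1/(5\sqrt k)$, and
> $$\phi_s=L^{-1/2}\sum_{I\ni\pi(s)}e_I,\qquad X_s=e_{u_s}\phi_s^\top+\phi_se_{u_s}^\top.$$
> 3. For $s=1,\dots,m$, predict $1$ if $\operatorname{tr}(e^\Theta X_s)\ge0$ and $0$ otherwise, computing the trace to within $1/m$. Then read $y_s$. After a mistake, set
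> $$\Theta\leftarrow\Theta+\eta(2y_s-1)X_s-\eta^2X_s^2.$$
>
> Draw and store $m$ examples from $A$, a uniform $\tau\in[m]$, and the random numbers for step 1. Let $h_u(x)$ be the $\tau$-th prediction of the pass in which $(u_\tau,x_\tau)$ is replaced by $(u,x)$.

## 5 Theoretical Analysis

**Theorem 5.1 (No noise).** Let $\mathcal F$ be 2-refutable, and let the users be $(k,0)$-realizable by $\mathcal F$. Algorithms 1 and 2 give an efficient $(\epsilon,\delta)$-PAC learner with sample complexity
$$O\!\left(\frac{k^2(d+n)\log n+n\log(1/\delta)}{\epsilon}\right).$$
For the class of all functions on $d$ points, $k^2d$ can be replaced by $kd$.

**Theorem 5.2 (Noise).** Let $\mathcal F$ be 2-refutable, and let the users be $(k,\epsilon)$-realizable by $\mathcal F^{[c]}$. Put $\Lambda=\ln(2ncd/\epsilon)$. Algorithms 1 and 3 give an efficient $(8\epsilon,\delta)$-PAC learner with sample complexity
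$$O\!\left(\frac{kcd\,\Lambda^4\log n+kn\Lambda+n\log(1/\delta)}{\epsilon}\right).$$

**Comparison with efficient learners.** Under the assumptions of Theorem 5.1 and for $k\ge3$, Deng and Qiao (2024, Theorem 6) obtain
$$O\!\left(\frac{(d\log(1/\epsilon)+n)\,n^{c_k^*}+n\log(1/\delta)}{\epsilon}\right),$$
where $c_k^*>0$ is an exponent for efficiently coloring $k$-colorable graphs. Theorem 5.1 replaces $n^{c_k^*}$ by $k^2\log n$. Their learner also requires noiseless labels, which Theorem 5.2 does not.

**Comparison with unrestricted learners.** With unlimited computation, their Theorem 1 gives $(8\epsilon,\delta)$-PAC learning under $(k,\epsilon)$-realizability from
$$O\!\left(\frac{\big(kd\log(n/k)+n\log k\big)\log(1/\epsilon)+n\log(n/\delta)}{\epsilon}\right)$$
samples. For every fixed $k$, the bound of Theorem 5.1 is no larger. This settles the question on efficient learners in their Section 2.

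**Remark 5.3 (Near-optimality).** Their Theorem 2 and the classical lower bound for one user show that $\Omega(kd/\epsilon)$ samples are necessary in the worst case, for small $\epsilon$ and $\delta$. Thus Theorem 5.2 with $c=1$ is optimal up to logarithms whenever $d\ge n$.

**Remark 5.4 (Improper predictors).** Our learners may output $n$ different functions, none of them in $\mathcal F$. Some such freedom is needed. Deng and Qiao show that, unless $\mathsf{RP}=\mathsf{NP}$, an efficient learner cannot always output at most $k$ members of $\mathcal F$.

## 6 Main Proofs

Throughout, $\mathcal F$ is 2-refutable. This assumption enters only through the first lemma.

**Lemma 6.1 (Width).** For any $x_1,\dots,x_m$ and $f\in\mathcal F$, the set $U_f=\{s:f\text{ deviates at }x_s\}$ is an up-set and can be partitioned into at most $d$ chains.

**Lemma 6.2 (Codes).**

1. For any codes, a set of pairwise distrusting users has at most $4k+1$ members.
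2. If the users are $(k,0)$-realizable by $\mathcal F$, valid codes can be computed in expected polynomial time.

A coloring would offer both properties: it separates users in conflict, and it gives two of any $k+1$ users the same color. The next lemma shows that these properties, together with the short length of the codes, suffice for learning.

**Lemma 6.3 (Generalization).** Let the users be $(k,0)$-realizable by $\mathcal F$. Suppose that, almost surely, the deviating examples of any finite sample can be covered by $w$ chains. Then Algorithm 2 satisfies
$$\mathbb E\,\mathrm{err}_A(h)\le\frac{4\big((4k+1)w+|A|b\big)}{m+1}.$$

**Lemma 6.4 (Few runs).** Given $x_1,\dots,x_m$, a polynomial-time algorithm computes a random order of $[m]$ with the following property. For every $g\in\mathcal F^{[c]}$, the values $g(x_s)$, read in this order, form at most $6cdL$ constant runs in expectation.

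**Lemma 6.5 (Mistake bound).** Consider a pass of Algorithm 3, any functions $g_1,\dots,g_k$, and any $z:A\to[k]$. Suppose $g_a$ has $R_a$ runs in the order used, and let $B=|\{s:g_{z(u_s)}(x_s)\ne y_s\}|$. The number of mistakes satisfies
$$M\le\frac52B+4\Big(k|A|+2L^2\sum_{a=1}^kR_a\Big)\ln(n+4m).$$

Lemma 6.4 gives each labeling function a sparse representation by dyadic intervals. Lemma 6.5 charges for that representation once per type, however many users share it.

**Lemma 6.6 (Main loop).** Suppose that for every nonempty $A$, Learn$(A)$ uses at most $m_0+m_1|A|$ examples and satisfies $\mathbb E\,\mathrm{err}_A(h)\le3\rho$. Then Algorithm 1 is $(8\rho,\delta)$-PAC, takes $O(\log n)$ rounds in expectation, and has sample complexity
$$O\big(m_0\log n+m_1n+n\rho^{-1}\log(n/\delta)\big).$$

**Proof of Theorem 5.1.** Almost surely, every deviating example lies in one of $U_{g_1},\dots,U_{g_k}$. By Lemma 6.1 we may take $w=kd$. For all functions on $d$ points, the examples at one point form a chain, so we may take $w=d$.

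Run Algorithm 2 with $m=\lceil11((4k+1)w+|A|b)/\epsilon\rceil$. Lemma 6.3 gives expected error at most $4\epsilon/11\le3\epsilon/8$. Lemma 6.6 with $\rho=\epsilon/8$ gives the sample bound. The conflict graph needs $O(m^2)$ oracle calls, the codes are computed by Lemma 6.2, and each prediction needs at most $m$ calls. ∎

**Proof of Theorem 5.2.** Replacing example $\tau$ by an independent test example does not change the distribution of the sequence, and the $\tau$-th prediction does not use $y_\tau$. Hence $\mathbb E\,\mathrm{err}_A(h)=\mathbb E M/m$ for a pass over independent examples from $A$.

Take $g_a$ and $z$ from Definition 3.1, so that $\mathbb EB\le\epsilon m$. Lemmas 6.4 and 6.5 give
$$\mathbb E\,\mathrm{err}_A(h)\le\frac52\epsilon+\frac{4k(|A|+12cdL^3)\ln(n+4m)}m.$$
Choose $m=\lceil Ck(|A|\Lambda+cd\Lambda^4)/\epsilon\rceil$. Since $k\le n$, both $L$ and $\ln(n+4m)$ are $O(\Lambda+\log C)$. The last term is therefore at most $\epsilon/2$ for a large absolute constant $C$. Lemma 6.6 with $\rho=\epsilon$ gives the sample bound.

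A prediction needs $O(m^2)$ oracle calls, one linear program, and at most $m$ exponentials of matrices of polynomial dimension and norm. ∎

## 7 Conclusion

For 2-refutable classes, the hardness of partitioning users does not prevent efficient collaborative learning. Groups that depend on the instance give logarithmic overhead for fixed $k$, and overhead $\widetilde O(k)$ under noise. Our results leave two questions unanswered. The cost per user is linear or quadratic in $k$, whereas unrestricted learners pay only logarithmic factors. We also do not treat general classes whose refutations need three or more examples.

## Appendix A. Analysis of the Main Loop

**Proof of Lemma 6.6.** Put $\delta_r=\delta/(4nr^2)$. By the multiplicative Chernoff bounds, a predictor with error at most $6\rho$ fails its test with probability at most $e^{-\rho N_r/18}\le\delta_r$. A predictor with error above $8\rho$ passes with probability at most $e^{-\rho N_r/16}\le\delta_r$. The probability that some output has error above $8\rho$ is therefore at most $\sum_rn\delta_r<\delta$.

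Let $A_r$ be the active set in round $r$. Given $A_r$, Markov's inequality shows that at most $|A_r|/2$ users have error above $6\rho$, in expectation. Since $\delta_r\le1/4$, it follows that $\mathbb E|A_r|\le n(3/4)^{r-1}$. Consequently
$$\sum_r\Pr[A_r\ne\emptyset]=O(\log n),\qquad\sum_r\mathbb E|A_r|\le4n,\qquad\sum_rN_r\,\mathbb E|A_r|=O\!\left(\frac{n\log(n/\delta)}\rho\right).$$
These three sums give the three terms of the bound. ∎

## Appendix B. Analysis without Noise

**Proof of Lemma 6.1.** The set $U_f$ is an up-set by the definition of $\preceq$.

Let $S\subseteq U_f$ be an antichain. Its instances are pairwise incomparable under $\preceq$, and in particular distinct. For any two of them, $f$ deviates at both and $f_0$ at neither. By incomparability, some member of $\mathcal F$ deviates at only the first, and another at only the second.

Thus, for any labeling of $S$, every subset of at most two examples is fitted by some member of $\mathcal F$. By 2-refutability, so is the whole labeling. Hence $S$ is shattered and $|S|\le d$. Dilworth's theorem (1950) states that a finite poset whose antichains have size at most $d$ is a disjoint union of at most $d$ chains. ∎

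**Proof of Lemma 6.2.** The first part is Plotkin's argument. If $S$ consists of $\omega\ge1$ pairwise distrusting users, then
$$0\le\Big\|\sum_{u\in S}\chi_u\Big\|^2\le\omega b-\omega(\omega-1)\frac b{4k},$$
so $\omega\le4k+1$.

For the second part, suppose $u$ has a conforming example at $x$ and $v\in\mathcal N(x)$. Almost surely, $g_{z(v)}$ deviates at $x$ and $g_{z(u)}$ does not. So the conflict graph has no loops, and $z$ is a proper $k$-coloring of it.

Placing the colors at the vertices of a regular simplex gives unit vectors with inner product $-1/(k-1)$ on every edge. Semidefinite programming finds such a vector coloring up to any inverse-polynomial additive error (Karger et al., 1998). We thus obtain, in polynomial time, unit vectors $\xi_u$ with $\langle\xi_u,\xi_v\rangle\le-1/k$ on every edge.

Draw independent standard Gaussian vectors $\gamma_1,\dots,\gamma_b$ and set $\chi_u(j)=\operatorname{sign}\langle\gamma_j,\xi_u\rangle$. On an edge,
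$$\mathbb E[\chi_u(j)\chi_v(j)]=\frac2\pi\arcsin\langle\xi_u,\xi_v\rangle\le-\frac2{\pi k}.$$
Since $2/\pi-1/4>1/3$, Hoeffding's inequality shows that $u$ and $v$ trust each other with probability at most $e^{-b/(18k^2)}\le n^{-2}$. The codes are therefore valid with probability at least $1/2$. We check validity and redraw until it holds. ∎

**Proof of Lemma 6.3.**

*Step 1: a random split.* Draw $m+1$ independent examples from $A$ and toss a fair coin for each. Run steps 2 and 3 of Algorithm 2 on the examples with heads. Let $E$ be the number of misclassified examples with tails.

Given that coin $s$ is tails, the training set has the distribution of step 1 and is independent of example $s$. Hence
$$\mathbb EE=\frac{m+1}2\,\mathbb E\,\mathrm{err}_A(h).\tag{1}$$
From now on, fix the $m+1$ examples.

*Step 2: fixed codes.* Fix any $\chi\in\{\pm1\}^{A\times b}$. Reveal the coins of the deviating examples along a linear extension of $\prec$, and then reveal those of the conforming examples. Call $s$ *exposed* in either of two cases:

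- $s$ is deviating, and there is no deviating $t\prec s$ with heads such that $u_s$ trusts $u_t$;
- $s$ is conforming, and there is a deviating $t$ with heads such that $x_t\preceq x_s$ and $u_s$ trusts $u_t$.

Whether $s$ is exposed is determined before its coin is revealed. Let $H_\chi$ and $T_\chi$ count the exposed examples with heads and with tails. Each exposed coin multiplies $(1/2)^{H_\chi}(3/2)^{T_\chi}$ by a factor of conditional mean one, so
$$\mathbb E\big[(1/2)^{H_\chi}(3/2)^{T_\chi}\big]=1.\tag{2}$$

*Step 3: the computed codes.* Let $\hat\chi$ be the valid codes found by the algorithm. By the prediction rule, every misclassified example with tails is exposed. Thus $E\le T_{\hat\chi}$.

An exposed conforming example with heads would give a conflict between users who trust each other. Validity rules this out.

If $t\prec s$ are both exposed, deviating and heads, then $u_s$ does not trust $u_t$. In particular, the two users are distinct. By Lemma 6.2, each chain contains at most $4k+1$ such examples. Hence $H_{\hat\chi}\le(4k+1)w$.

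*Step 4: summing over codes.* By Step 3,
$$(3/2)^E\le2^{(4k+1)w}\sum_\chi(1/2)^{H_\chi}(3/2)^{T_\chi}.$$
By (2), the right side has expectation $2^{(4k+1)w+|A|b}$. Jensen's inequality and $\log_2(3/2)>1/2$ give $\mathbb EE\le2((4k+1)w+|A|b)$. Substituting into (1) proves the lemma. ∎

## Appendix C. Analysis with Noise

**Proof of Lemma 6.4.** We build a random forest on $[m]$ in which each $U_f$ is a union of few subtrees.

*Step 1: a linear program.* Each $s$ will choose a parent $t\prec s$ with probability $q_{st}$, and will be a root with the remaining probability. So $q_{st}\ge0$ and $\sum_{t\prec s}q_{st}\le1$. Give $t$ the weight
$$\lambda_t(q)=1-\sum_{s\succ t}q_{st},$$
which is one minus its expected number of children. We claim that some $q$ satisfies
$$\sum_{t\in C}\lambda_t(q)\le1+\ln m\quad\text{for every chain }C.\tag{3}$$

By the minimax theorem, it suffices to achieve (3) in expectation against any fixed distribution over chains. Let $p_t=\Pr[t\in C]$. Each $s$ that has a predecessor chooses one with the largest $p_t$. Taking an empty maximum to be zero, the expected weight of $C$ is
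$$\sum_tp_t\lambda_t(q)=\sum_s\Big(p_s-\max_{t\prec s}p_t\Big)\le\int_0^1|S_\theta|\,d\theta,$$
where $S_\theta=\{s:\max_{t\prec s}p_t<\theta\le p_s\}$.

The set $S_\theta$ is an antichain, so a chain meets it at most once. Hence $\theta|S_\theta|\le\sum_{s\in S_\theta}p_s\le1$. The integral is at most
$$\int_0^1\min(m,1/\theta)\,d\theta=1+\ln m,$$
which proves the claim.

To compute $q$, add variables $\ell_s$ with constraints $\ell_s\ge\lambda_s(q)$ and $\ell_s\ge\ell_t+\lambda_s(q)$ for $t\prec s$, and minimize $\max_s\ell_s$. For fixed $q$, the least feasible $\ell_s$ is the largest weight of a chain ending at $s$. This linear program has $O(m^2)$ variables and constraints, and its solution satisfies (3).

*Step 2: counting subtrees.* Draw the parents according to $q$, and list the resulting forest in depth-first preorder. Fix $f\in\mathcal F$. Since $U_f$ is an up-set, it contains every child of each of its members. It is therefore a disjoint union of full subtrees. Their number is the number of vertices minus the number of edges:
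$$r_f=\sum_{t\in U_f}\big(1-\#\text{children}(t)\big).$$
Partition $U_f$ into at most $d$ chains by Lemma 6.1, and apply (3) to each. This gives
$$\mathbb E\,r_f=\sum_{t\in U_f}\lambda_t(q)\le d(1+\ln m)\le dL.$$
Each full subtree is an interval of the preorder. So the indicator of $U_f$ changes value at most $2r_f$ times.

*Step 3: the final order.* List the indices with $f_0(x_s)=0$ and then those with $f_0(x_s)=1$, keeping the preorder within each block. Passing to a subsequence cannot increase the number of changes.

Let $g=G(f_1,\dots,f_c)$. Within a block, $g$ can change only where the indicator of some $U_{f_j}$ changes. So $g$ has at most $2+4\sum_jr_{f_j}$ runs. The expectation of this quantity is at most $2+4cdL\le6cdL$. ∎

**Proof of Lemma 6.5.** The vectors $e_{u_s}$ and $\phi_s$ are orthonormal. Hence $X_s$ has eigenvalues in $\{-1,0,1\}$, and
$$X_s^2=e_{u_s}e_{u_s}^\top+\phi_s\phi_s^\top.$$
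Write $\sigma_s=2y_s-1$.

*Step 1: an upper bound on $\Theta$.* Since $e^{v-v^2}\le1+v$ for $|v|\le1/2$, the matrix
$$I+\eta\sigma_sX_s-\exp(\eta\sigma_sX_s-\eta^2X_s^2)$$
is positive semidefinite. The Golden–Thompson inequality states that $\operatorname{tr}e^{P+Q}\le\operatorname{tr}(e^Pe^Q)$ for symmetric $P$ and $Q$. Together, these facts show that an update increases $\operatorname{tr}e^\Theta$ by at most $\eta\sigma_s\operatorname{tr}(e^\Theta X_s)$.

Updates occur only after mistakes, so this increase is at most $\eta/m$. The initial trace is $|A|+|\mathcal I|\le n+4m-1$. The final matrix therefore has $\operatorname{tr}e^\Theta\le n+4m$, and
$$\psi^\top\Theta\psi\le\|\psi\|^2\ln(n+4m)\quad\text{for every vector }\psi.\tag{4}$$

*Step 2: one vector per type.* Split each run of $g_a$ into at most $2L$ disjoint dyadic intervals. Let $\beta_a\in\mathbb R^{\mathcal I}$ equal the value of $2g_a-1$ on each of these intervals, and zero on all other intervals. Then
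$$\|\beta_a\|^2\le2LR_a,\qquad\sqrt L\,\langle\beta_a,\phi_s\rangle=2g_a(x_s)-1.$$
Define
$$\psi_a=k^{1/4}\sum_{u\in A:\,z(u)=a}e_u+k^{-1/4}\sqrt L\,\beta_a.$$
Each user has exactly one type, and $(2g_a(x_s)-1)^2=1$ for every $a$. It follows that
$$\sum_a\psi_a^\top X_s\psi_a=2\big(2g_{z(u_s)}(x_s)-1\big),\qquad\sum_a\psi_a^\top X_s^2\psi_a=2\sqrt k,$$
and
$$\sqrt k\sum_a\|\psi_a\|^2\le k|A|+2L^2\sum_aR_a.\tag{5}$$

*Step 3: a lower bound on $\Theta$.* Among the $M$ mistake rounds, $g_{z(u_s)}(x_s)$ differs from $y_s$ at most $B$ times. Summing the updates gives
$$\sum_a\psi_a^\top\Theta\psi_a\ge2\eta(M-2B)-2\sqrt k\,\eta^2M=2\eta\Big(\frac45M-2B\Big).$$
Combining this with (4), (5) and $\eta=1/(5\sqrt k)$ yields
$$M\le\frac52B+\frac{25}8\Big(k|A|+2L^2\sum_aR_a\Big)\ln(n+4m),$$
which implies the lemma. ∎
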